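# Risk-Based Least Favorable Distributions for Moment Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when two distributions, known only through finitely many moments, have a single hardest realization. We consider continuous features on a compact space and interior moment values, and ask for one pair that maximizes the Bayes risk for all priors and all non-negative costs in the span of the features. For the 0-1 loss, such pairs always exist if and only if the moment cone is simplicial. For the square loss, they always exist if and only if the cone is symmetric, that is, the cone of squares of a Euclidean Jordan algebra. For given means and positive definite covariances in $\mathbb R^d$, we obtain the tight lower bound on every $f$-divergence and characterize the losses for which the same pair remains least favorable. As an application, we give an explicit test between two mean-covariance classes that is minimax within a factor of two for every dimension, prior and sample size, even against an adaptive adversary.

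## 1. Introduction

This paper asks how well two distributions can be told apart when only some of their moments are known. The question arises whenever sets of points are summarized by means and covariances, or compared through a linear classifier. García-García et al. (2011) wrote the Kullback-Leibler (KL) divergence as an integral of nearest neighbor (NN) errors over all priors. They then bounded each error by a Mahalanobis distance, which gives a lower bound on the divergence. Since each prior is treated separately, the bound can be tight only if one pair of distributions is the hardest for all priors at once.

Such pairs are called *least favorable*. Huber & Strassen (1973) proved that they exist, under the 0-1 loss, for classes described by 2-alternating capacities. Moment classes are generally not of this kind. For them, one can treat a single observation by convex programming (Lanckriet et al., 2002), or optimize an error exponent (Pandit et al., 2004; Gül, 2026). The general theory of convex classes also gives exponents and Chernoff-type bounds (Goldenshluger et al., 2015; Brandão et al., 2020). Bounds of that type exceed the true error by an unbounded factor, even for simple hypotheses.

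We show that moment classes have an exact theory once the 0-1 loss is replaced by a surrogate. Our main result (Thm. 4.1) concerns continuous features on a compact space, and pairs that are least favorable for all priors and all example-dependent costs in the span of the features. Under the square loss, such pairs exist for all interior moment values precisely when the moment cone is symmetric. Symmetric cones are classified, so this gives a complete list. Under the 0-1 loss, only simplicial cones remain.

Means and positive definite covariances correspond to the cone of positive semidefinite matrices. For this case we prove the following.

- The KL and Jeffreys bounds of García-García et al. are tight in every dimension. For every other $f$-divergence on $\mathbb R^d$, the tight bound combines Mahalanobis bounds at no more than $d$ priors (Thms. 5.1 and 5.2).
- The Mahalanobis bounds on the NN error are the only constraints that means and covariance bounds place on a binary experiment (Thm. 5.3).
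- The pair found for the square loss is least favorable for another loss throughout dimension $d$ exactly when its point-wise Bayes risk is matrix concave of order $d+1$ (Thm. 5.4).
- With $n$ observations, the minimax error lies between the Bayes error and the NN error of $n$ copies of that pair (Thm. 6.1). This also holds for every symmetric moment cone.

The closest earlier work is of two kinds. On the real line, Nishiyama & Sason (2020) found the tight KL bound, and Nishiyama (2021) showed that two-point pairs minimize $\alpha$-divergences for $\alpha\in[-1,2]$. In quantum information, Matsumoto (2013) minimized operator convex divergences over classical realizations of two density matrices by simultaneous diagonalization. Bach (2022) used such spectral formulas as relaxations of moment problems. In the matrix case our pair is Matsumoto's construction with a different normalization, so Thm. 5.1 should be read as an adaptation of his result. Our main contributions are the classification, the results for arbitrary divergences and losses, and the finite-sample test.

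### Notation and definitions

Let $P,Q$ have densities $p,q$ with respect to a common measure. For a prior $\pi$ we write $\bar\pi=1-\pi$, $M=\pi P+\bar\pi Q$, $m=\pi p+\bar\pi q$ and $\eta=\pi p/m$.

A loss enters only through its point-wise Bayes risk $L$, which we take to be continuous and concave on $[0,1]$. If the loss at $x$ is multiplied by a cost $\omega(x)\ge0$, the Bayes risk is
$$\mathbb L_L^\omega(\pi,P,Q)=\int\omega\,L(\eta)\,dM.$$
We omit $\omega$ when it equals one. The 0-1 loss has $L(\eta)=\min(\eta,1-\eta)$ and the square loss has $L(\eta)=\eta(1-\eta)$. We call $\mathbb L_{NN}=2\mathbb L_{SQ}$ the NN error, since it is the asymptotic error of that rule in Euclidean spaces (Devroye et al., 1996, Chap. 5).

For convex $f:(0,\infty)\to\mathbb R$ with $f(1)=0$, we put $\mathbb I_f(P,Q)=\int qf(p/q)$. The integrand is defined by limits where $p$ or $q$ vanishes. We also use this formula for finite measures, on which it is positively homogeneous and subadditive.

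## 2. NN error and linear predictors

We begin by expressing the square-loss risk as a divergence. For $\pi\in[0,1]$ let
$$g_\pi(t)=\frac{(t-1)^2}{\pi t+\bar\pi},\qquad \chi_\pi^\omega(P,Q)=\int\omega\,\frac{(p-q)^2}{m},$$
so that $\chi_\pi=\mathbb I_{g_\pi}$. The identity $m(\bar\pi p+\pi q)-pq=\pi\bar\pi(p-q)^2$ gives, for $0<\pi<1$,
$$\mathbb L_{SQ}^\omega=\pi\bar\pi\int\omega\,(\bar\pi p+\pi q)-(\pi\bar\pi)^2\chi^\omega_\pi. \tag{1}$$

The $(f,SQ)$-divergences of García-García et al. are therefore non-negative mixtures of the $\chi_\pi$. In particular,
$$\mathbb I_{KL}=\int_0^1\bar\pi\,\chi_\pi\,d\pi,\qquad \mathbb I_{\rm Jeffreys}=\int_0^1\chi_\pi\,d\pi. \tag{2}$$
The first identity is Taylor's formula for $t\log t$ at $t=1$, and the second follows by symmetrization.

Completing a square shows that every $h\in L^2(P+Q)$ satisfies
$$\chi_\pi(P,Q)\ge2(\mathbb E_Ph-\mathbb E_Qh)-\mathbb E_Mh^2. \tag{3}$$
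Suppose that $P,Q$ have means $\mu_P,\mu_Q\in\mathbb R^d$ and positive definite covariances $\Sigma_P,\Sigma_Q$. Put $\delta=\mu_P-\mu_Q$ and $\Sigma_\pi=\pi\Sigma_P+\bar\pi\Sigma_Q$. The covariance of $M$ is $\Sigma_\pi+\pi\bar\pi\delta\delta^T$. Hence the maximum of the right side of (3) over affine $h$ is
$$J(\pi)=\frac{\Delta_\pi^2}{1+\pi\bar\pi\Delta_\pi^2},\qquad \Delta_\pi^2=\delta^T\Sigma_\pi^{-1}\delta.$$

So $\chi_\pi\ge J(\pi)$, and this remains true if $\Sigma_P,\Sigma_Q$ are only upper bounds on the covariances. For $0<\pi<1$, Eq. (1) shows that this is Devijver's inequality (Devroye et al., 1996):
$$\mathbb L_{NN}(\pi,P,Q)\le\frac{2\pi\bar\pi}{1+\pi\bar\pi\Delta_\pi^2}. \tag{4}$$

## 3. Background on symmetric cones

This section collects the facts about cones that we use. Let $K\subset\mathbb R^N$ be a closed, pointed, convex cone with non-empty interior $K^\circ$. We write $a\preceq b$ when $b-a\in K$.

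The cone is *simplicial* if it is generated by a basis. By Yudin's theorem, this holds if and only if every two vectors have a greatest lower bound (Aliprantis & Tourky, 2007).

The cone is *symmetric* if it is self-dual for some inner product and its linear automorphisms act transitively on $K^\circ$. We need the following facts about such cones (Faraut & Korányi, 1994, Chaps. III–V).

**(a)** For every $b\in K^\circ$ there is a Euclidean Jordan product $\circ$ on $\mathbb R^N$ with unit $b$ whose cone of squares is $K$.

**(b)** Every $a\in K^\circ$ can be written as $a=\sum_ir_ic_i$ with $r_i>0$. Here $\sum_ic_i=b$, $c_i\circ c_i=c_i$, $c_i\circ c_j=0$ for $i\ne j$, and the $c_i$ span distinct extreme rays of $K$.

**(c)** For every $u$, the linear map $U_uv=2u\circ(u\circ v)-(u\circ u)\circ v$ sends $K$ into $K$.

**(d)** The symmetric cones are the finite products of Lorentz cones, cones of positive semidefinite real, complex or quaternionic matrices, and an exceptional cone of dimension 27.

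Our converse relies on the following characterization.

**Theorem 3.1** (Walsh, 2018). *The cone $K$ is symmetric if and only if there is a bijection $\sigma$ of $K^\circ$ such that, for all $x,y\in K^\circ$ and $\lambda>0$,*
$$x\preceq\lambda y\iff\sigma(y)\preceq\lambda\sigma(x).$$

## 4. Least favorable pairs

Let $\mathcal X$ be a compact metric space. Let $\phi:\mathcal X\to\mathbb R^N$ have continuous, linearly independent coordinates, the first of which equals one. The *moment cone* $K$ is the set of vectors $\int\phi\,d\nu$, where $\nu$ ranges over finite non-negative measures.

This cone is generated by the compact set $\operatorname{conv}\phi(\mathcal X)$. It satisfies the assumptions of Sec. 3, and each of its extreme rays contains some $\phi(x)$.

We write $[v]_1$ for the first coordinate of $v$. If $[a]_1=1$, then $\mathcal M(a)$ denotes the class of distributions with $\mathbb E_P\phi=a$. A *cost* is a non-negative function of the form $\omega=\langle\theta,\phi\rangle$. The vectors $\theta$ that define costs form the dual cone of $K$. Thus $a\preceq b$ if and only if $\langle\theta,a\rangle\le\langle\theta,b\rangle$ for all of them.

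**Definition.** The features $\phi$ *admit least favorable pairs* for a loss with point-wise Bayes risk $L$ if the following holds. For all $a,b\in K^\circ$ with $[a]_1=[b]_1=1$, some pair $(P_*,Q_*)$ maximizes $\mathbb L^\omega_L(\pi,\cdot,\cdot)$ over $\mathcal M(a)\times\mathcal M(b)$, simultaneously for all $\pi\in(0,1)$ and all costs $\omega$.

**Theorem 4.1** (Classification). *In the above setting:*

1. *The features admit least favorable pairs for the square loss if and only if $K$ is symmetric.*
2. *They admit least favorable pairs for the 0-1 loss if and only if $K$ is simplicial.*

The first term in (1) is fixed by the moments. In part 1 we may therefore minimize $\chi_\pi^\omega$ instead of maximizing the risk.

### 4.1. Symmetric cones are sufficient

Take the Jordan product with unit $b$, and decompose $a=\sum_{i=1}^kr_ic_i$ as in (b). Then $c_i=q_i\phi(x_i)$ for distinct points $x_i$ and numbers $q_i>0$. Let $Q_*$ and $P_*$ put masses $q_i$ and $p_i=r_iq_i$ at $x_i$. They belong to $\mathcal M(b)$ and $\mathcal M(a)$ respectively.

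For real $s$, expanding the definition gives $U_{u-sb}v=U_uv-2s\,u\circ v+s^2v$. By (c),
$$s^2\phi(x)\succeq2s\,u\circ\phi(x)-U_u\phi(x). \tag{5}$$
Let $(P,Q)\in\mathcal M(a)\times\mathcal M(b)$. Put $s=(p-q)/m$ at each $x$ and integrate against $M$:
$$\int\phi\,\frac{(p-q)^2}{m}\succeq2u\circ(a-b)-U_u(\pi a+\bar\pi b).$$

For $u=\sum_iu_ic_i$ we have $u\circ c_i=u_ic_i$ and $U_uc_i=u_i^2c_i$. With $u_i=(r_i-1)/(\pi r_i+\bar\pi)$, the right side becomes $\sum_ig_\pi(r_i)c_i$. This is the value of the left side at $(P_*,Q_*)$. Pairing with $\theta$ gives $\chi^\omega_\pi(P,Q)\ge\chi_\pi^\omega(P_*,Q_*)$. ∎

The same inequality has a consequence that we will need in Sec. 6. Put $\ell_i(x)=[c_i\circ\phi(x)]_1$. The first coordinate of (5), at $s=\sum_iu_i\ell_i(x)$, gives $(\sum_iu_i\ell_i(x))^2\le[U_u\phi(x)]_1$. Integrating, we find that for all $u\in\mathbb R^k$ and all $P,Q$ in the two classes,
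$$\sum_i\ell_i=1,\qquad \mathbb E_P\Big(\sum_iu_i\ell_i\Big)^2\le\sum_ip_iu_i^2,\qquad \mathbb E_Q\Big(\sum_iu_i\ell_i\Big)^2\le\sum_iq_iu_i^2. \tag{6}$$

### 4.2. Symmetric cones are necessary

Assume that least favorable pairs exist for the square loss. We use them to build the map required by Thm. 3.1. For matrices this map would be $b\mapsto ab^{-1}a$. The difficulty is to show that it is an involution when no algebraic structure is available.

**Step 1: a vector-valued $\chi^2$ divergence.** As $\pi\downarrow0$, the function $\bar\pi(p-q)^2/m$ increases to $(p-q)^2/q$. By monotone convergence, $(P_*,Q_*)$ minimizes $\chi_0^\omega$ for every cost.

Some admissible pair has a bounded likelihood ratio. Indeed, $b-\epsilon a\in K$ for small $\epsilon>0$, so we can take $Q=\epsilon P+\nu$, where $\nu$ has moments $b-\epsilon a$. Taking $\omega=1$, we conclude that $P_*\ll Q_*$ with a square integrable ratio.

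The identity $(r-1)^2=r^2-2r+1$ now shows that the set
$$\Big\{\int\phi\,r^2dQ\ :\ 0\le r\in L^2(Q),\ \int\phi\,r\,dQ=a,\ \int\phi\,dQ=b\Big\}$$
has a least element for $\preceq$. We call it $S(a,b)$. By rescaling the measures, this defines $S$ on all of $K^\circ\times K^\circ$, with
$$S(sa,tb)=s^2t^{-1}S(a,b)\qquad(s,t>0). \tag{7}$$
Cauchy-Schwarz gives $\langle\theta,a\rangle^2\le\langle\theta,b\rangle\langle\theta,S(a,b)\rangle$ for every cost. Hence $S(a,b)\in K^\circ$.

The function $(p,q)\mapsto p^2/q$ is subadditive, so each $\langle\theta,S\rangle$ is subadditive. By (7) it is convex. Since the dual cone spans $\mathbb R^N$, the map $S$ is continuous and almost everywhere differentiable. Adding $(t\nu,\nu)$ to an optimal pair, where $\nu$ has moments $v$, also gives
$$S(a+tv,b+v)\preceq S(a,b)+t^2v\qquad(v\in K,\ t\ge0). \tag{8}$$
The case $t=0$ says that $S(a,\cdot)$ reverses order.

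**Step 2: one half of the involution.** Let $(r,Q_*)$ attain $c=S(a,b)$, and put
$$b_+=\int_{r>0}\phi\,dQ_*,\qquad b'=S(a,c).$$
The measure $r^2Q_*$ with ratio $1/r$ is admissible for $(a,c)$. Therefore
$$b'\preceq b_+\preceq b.$$
The same argument applied to $(a,c)$ gives $S(a,b')\preceq c$. As $S(a,\cdot)$ reverses order,
$$S(a,y)=c\quad\text{whenever } b'\preceq y\preceq b. \tag{9}$$
It remains to prove that the vector $w=b-b'\in K$ is zero.

**Step 3: a family of positive operators.** Suppose that $S$ is differentiable at $(a,b)$. Let $Y$ and $Z$ be its partial derivatives in the first and second arguments. Replacing $v$ by $sv$ in (8) and letting $s\downarrow0$ shows that
$$N_t=t^2I-tY-Z$$
maps $K$ into $K$ for every $t\ge0$. We compare its action on $w$ and on $b_+$.

By (9), $Zw=0$. Thus $tw-Yw\in K$ for all $t>0$, and so $-Yw\in K$. This gives
$$N_tw\succeq t^2w. \tag{10}$$

By (9) we also have $Z(b-b_+)=0$, and by (7) we have $Zb=-c$. Hence $Zb_+=-c$. Next, replace $r$ by $r_s=\max(r-s,0)$. As $s\downarrow0$, dominated convergence gives
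$$a_s:=\int\phi\,r_s\,dQ_*=a-sb_++o(s),\qquad \int\phi\,r_s^2\,dQ_*=c-2sa+o(s).$$
For small $s$ the vector $a_s$ is interior, and $S(a_s,b)$ lies below the second integral. It follows that $Yb_+\succeq2a$.

Since $a$ is interior, we can fix $t>1$ with $2ta\succeq c+b_+$. Then
$$N_tb_+\preceq t^2b_+-2ta+c\preceq(t^2-1)b_+. \tag{11}$$

**Step 4: conclusion.** The vector $b_+\succeq b'$ is interior, so $w\preceq Cb_+$ for some $C$. The map $N_t$ preserves order. Iterating (10) and (11) gives
$$t^{2j}w\preceq N_t^jw\preceq CN_t^jb_+\preceq C(t^2-1)^jb_+.$$
Dividing by $t^{2j}$ and letting $j\to\infty$ yields $w\preceq0$, so $w=0$.

We have shown that $S(a,S(a,b))=b$ on a dense set. By continuity this holds everywhere. For fixed $a$, the map $\sigma=S(a,\cdot)$ is thus an order-reversing involution of $K^\circ$, homogeneous of degree $-1$. It satisfies the condition of Thm. 3.1, so $K$ is symmetric. ∎

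### 4.3. The 0-1 loss

For this loss the weighted risk is $\langle\theta,o\rangle$, where $o=\int\phi\min(\pi p,\bar\pi q)$. The vector $o$ is a common lower bound in $K$ of $\pi a$ and $\bar\pi b$.

Conversely, let $v\in K$ be any such lower bound. Choose measures $\nu,\nu_1,\nu_2$ with moments $v$, $\pi a-v$ and $\bar\pi b-v$. The pair defined by $\pi P=\nu+\nu_1$ and $\bar\pi Q=\nu+\nu_2$ has $o\succeq v$. So if least favorable pairs exist, then after rescaling any two points of $K^\circ$ have a greatest common lower bound within $K$.

Now let $x,y\in\mathbb R^N$ and $e\in K^\circ$. By translation, for large $\lambda$ there is a greatest element $z_\lambda$ among the common lower bounds of $x,y$ that lie above $-\lambda e$. If $\lambda'>\lambda$, then $z_{\lambda'}\succeq z_\lambda\succeq-\lambda e$, which forces $z_{\lambda'}=z_\lambda$. Every vector lies above $-\lambda e$ for large $\lambda$. Hence $x,y$ have a greatest lower bound, and $K$ is simplicial by Yudin's theorem.

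If $K$ is simplicial, represent $a$ and $b$ on $N$ points whose feature vectors generate $K$. Then $o$ is the coordinate-wise minimum of $\pi a$ and $\bar\pi b$ in that basis, which is their greatest lower bound. This completes the proof of Thm. 4.1. ∎

### 4.4. Some examples

Affine features on a Euclidean ball give a Lorentz cone. Quadratic forms on a sphere give a positive semidefinite cone. In ambient dimension at least two, both admit least favorable pairs for the square loss but not for the 0-1 loss.

Affine features on a cube of dimension at least two give a polyhedral cone that is not simplicial. Polynomials of degree at most $k$ on a compact interval, with $k\ge2$, give a cone whose extreme rays form an arc. Neither cone appears in (d), so these features admit least favorable pairs for neither loss.

## 5. A worked-out case: Means and covariances

We now work on $\mathbb R^d$ with constant cost. Fix means $\mu_P,\mu_Q$ and positive definite matrices $\Sigma_P,\Sigma_Q$. Let $\mathcal P$ be the class of distributions with mean $\mu_P$ and covariance at most $\Sigma_P$ in the semidefinite order. Define $\mathcal Q$ likewise. Since $\mathbb R^d$ is not compact, we construct the pair directly.

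### 5.1. The canonical pair

Write $\tilde x=(1,x)$. Let $A$ and $B$ be the values of $\mathbb E\,\tilde x\tilde x^T$ when the covariance bounds hold with equality. These matrices are positive definite, so there is a basis $v_1,\dots,v_{d+1}$ with
$$B=\sum_iv_iv_i^T,\qquad A=\sum_ir_iv_iv_i^T,\qquad r_i>0.$$

Let $e_i=[v_i]_1$. For each $i$ with $e_i\ne0$, write $v_i=e_i\tilde x_i$. The *canonical pair* $(P_*,Q_*)$ puts masses $p_i=r_ie_i^2$ and $q_i=e_i^2$ at $x_i$. The omitted terms are positive semidefinite with zero first row and column. Hence $(P_*,Q_*)\in\mathcal P\times\mathcal Q$, and the covariances are exact if no $e_i$ vanishes.

Expand $\tilde x=\sum_i\xi_i(x)v_i$ and put $\ell_i=e_i\xi_i$. On the two classes we have $\mathbb E_P\xi\xi^T\preceq\operatorname{diag}(r)$ and $\mathbb E_Q\xi\xi^T\preceq I$. The affine functions $\ell_i$ with $e_i\ne0$ therefore satisfy (6).

**Theorem 5.1** (Tightness). *For every $\pi\in[0,1]$, $\chi_\pi(P_*,Q_*)=J(\pi)$. The canonical pair thus minimizes every $(f,SQ)$-divergence over $\mathcal P\times\mathcal Q$. In particular,*
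$$\min\mathbb I_{KL}=\int_0^1\bar\pi J(\pi)\,d\pi,\qquad \min\mathbb I_{\rm Jeffreys}=\int_0^1J(\pi)\,d\pi.$$

*Proof.* By Sec. 2, $\chi_\pi\ge J(\pi)$ throughout the classes. For the reverse inequality, take $P,Q$ with exact covariances. Then the inequalities in (6) are equalities, and by polarization $\mathbb E_P\ell_i=p_i$ and $\mathbb E_Q\ell_i=q_i$. For the affine function
$$h=\sum_i\frac{p_i-q_i}{\pi p_i+\bar\pi q_i}\,\ell_i,$$
the right side of (3) equals $\chi_\pi(P_*,Q_*)$. By the definition of $J$, this is at most $J(\pi)$. The last claim follows from (2). ∎

### 5.2. Tight bounds for every $f$-divergence

For a general $f$ the canonical pair need not be optimal. The function $J$ nevertheless determines the answer.

**Theorem 5.2** ($d$ priors suffice). *For every convex $f:(0,\infty)\to\mathbb R$ with $f(1)=0$,*
$$\inf_{\mathcal P\times\mathcal Q}\mathbb I_f=\max\Big\{\kappa_0+\sum_{j=1}^d\kappa_jJ(\pi_j)\Big\}.$$
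*The maximum is over $\kappa_0,\kappa'\in\mathbb R$, $\kappa_1,\dots,\kappa_d\ge0$ and $\pi_1,\dots,\pi_d\in[0,1]$ such that*
$$\kappa_0+\kappa'(t-1)+\sum_{j=1}^d\kappa_jg_{\pi_j}(t)\le f(t)\quad\text{for all }t>0. \tag{12}$$
*The infimum is unchanged if the covariances must equal $\Sigma_P$ and $\Sigma_Q$.*

*Proof.* Integrating (12) and using $\chi_\pi\ge J(\pi)$ shows that every feasible value is a lower bound on $\mathcal P\times\mathcal Q$. It suffices to find a feasible value that is at least the infimum under exact covariances.

For positive definite $A',B'$, let $V(A',B')$ be the infimum of $\mathbb I_f$ over finite measures with exactly these moment matrices. This function is homogeneous and subadditive, and Jensen's inequality excludes the value $-\infty$. The construction of Sec. 5.1 makes it finite on the dense set where no $e_i$ vanishes. By convexity it is finite everywhere.

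So $V$ has a linear minorant $\operatorname{tr}YA'+\operatorname{tr}ZB'$ that touches it at $(A,B)$. Put $y(x)=\tilde x^TY\tilde x$ and $z(x)=\tilde x^TZ\tilde x$. Adding an atom at $x$ with masses $(t,1)$ increases $V$ by at most $f(t)$. Hence
$$g(t):=\sup_x\{ty(x)+z(x)\}\le f(t)\qquad(t>0).$$

Each $ty+z$ is bounded above and therefore concave. Letting $t\to\infty$ and $t\to0$ shows that $y$ and $z$ are concave. Two semidefinite forms can be diagonalized together, so in suitable linear coordinates
$$y=y_0+\sum_{j=1}^d(2y_jx_j-\alpha_jx_j^2),\qquad z=z_0+\sum_{j=1}^d(2z_jx_j-\beta_jx_j^2),$$
with $\alpha_j,\beta_j\ge0$. If $\alpha_j=\beta_j=0$, boundedness forces $y_j=z_j=0$, and we drop that index. Thus
$$g(t)=ty_0+z_0+\sum_j\frac{(ty_j+z_j)^2}{t\alpha_j+\beta_j}.$$

Write $ty_j+z_j$ as a linear combination of $t-1$ and $t\alpha_j+\beta_j$. The $j$-th term is then an affine function plus a non-negative multiple of $g_{\pi_j}$, with $\pi_j=\alpha_j/(\alpha_j+\beta_j)$. So $g$ has the form in (12). By Thm. 5.1,
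$$\kappa_0+\sum_j\kappa_jJ(\pi_j)=\sum_iq_ig(r_i)\ge\mathbb E_{P_*}y+\mathbb E_{Q_*}z\ge\operatorname{tr}YA+\operatorname{tr}ZB=V(A,B).$$
The last inequality holds because $y,z$ are concave quadratics and the canonical pair respects the means and covariance bounds. ∎

If the means coincide, then $J=0$ and every infimum is zero. García-García et al. observed that their bound is uninformative in that case. The same is true of any bound that uses only means and positive definite covariances.

### 5.3. Completeness of the NN bounds

The next result describes all binary experiments that are compatible with the moments. It is a statistical relative of the theorem of Ameur (2003) on contractions between Hilbert couples, and we prove it directly.

**Theorem 5.3** (Completeness). *Let $P,Q$ be distributions on any measurable space. There is an $\mathbb R^d$-valued statistic whose laws under $P$ and $Q$ belong to $\mathcal P$ and $\mathcal Q$ if and only if (4) holds for every $\pi\in(0,1)$.*

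*Proof.* Necessity follows by applying (3) to affine functions of the statistic. For sufficiency we may assume $\delta\ne0$, since otherwise a constant works. Then $\chi_\pi(P,Q)\ge J(\pi)>0$.

Consider the statistics $X\in L^2(P+Q)^d$ with the required means. They exist because $P\ne Q$. The pairs of matrices that dominate the two covariances of some such $X$ form a convex set. This set is closed, by weak compactness in $L^2$.

Suppose that it omits $(\Sigma_P,\Sigma_Q)$. Separation gives positive semidefinite $Y,Z$ with
$$\operatorname{tr}Y\Sigma_P+\operatorname{tr}Z\Sigma_Q<\inf_X\{\operatorname{tr}(Y\operatorname{Cov}_PX)+\operatorname{tr}(Z\operatorname{Cov}_QX)\}. \tag{13}$$
Adding a small multiple of the identity to $Y$ and $Z$ preserves (13). We can then write $Y=\sum_j\pi_ju_ju_j^T$ and $Z=\sum_j\bar\pi_ju_ju_j^T$, where the $u_j$ form a basis and $\pi_j\in(0,1)$.

Let $h_j=(p-q)/(\pi_jp+\bar\pi_jq)$. Both $\mathbb E_Ph_j-\mathbb E_Qh_j$ and the variance of $h_j$ under $\pi_jP+\bar\pi_jQ$ equal $\chi_{\pi_j}$. Define $X$ by
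$$u_j^TX=(u_j^T\delta)\,h_j/\chi_{\pi_j}+\text{const},$$
choosing the constants to give the required means. Then
$$\pi_j\operatorname{Var}_P(u_j^TX)+\bar\pi_j\operatorname{Var}_Q(u_j^TX)=(u_j^T\delta)^2\Big(\frac1{\chi_{\pi_j}}-\pi_j\bar\pi_j\Big)\le\frac{(u_j^T\delta)^2}{\Delta_{\pi_j}^2}\le u_j^T\Sigma_{\pi_j}u_j.$$
The last step is Cauchy-Schwarz. Summing over $j$ contradicts (13). ∎

### 5.4. Other losses

A function $L$ is *matrix concave of order $k$* if $X\mapsto L(X)$ is concave, for the semidefinite order, on real symmetric $k\times k$ matrices with spectrum in $(0,1)$.

**Theorem 5.4** (Losses and dimension). *Fix $d\ge1$ and a continuous concave $L$ on $[0,1]$. The following are equivalent.*

1. *For all means and positive definite covariance bounds in $\mathbb R^d$, and all $\pi\in(0,1)$, the canonical pair maximizes $\mathbb L_L(\pi,\cdot,\cdot)$ over $\mathcal P\times\mathcal Q$.*
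2. *$L$ is matrix concave of order $d+1$.*

The proof uses the matrix perspective of $L$. Its joint concavity is standard for functions that are matrix concave of all orders (cf. Effros, 2009). Here we need it at one fixed order.

*Proof.* For positive definite $A',B'$ put
$$\Phi(A',S)=S\,L(S^{-1}A'),\qquad F(A',B')=\Phi(A',A'+B')_{11}.$$
If $A'=\sum_i\alpha_iv_iv_i^T$ and $B'=\sum_i\beta_iv_iv_i^T$ for a basis $(v_i)$, then
$$F(A',B')=\sum_i[v_i]_1^2\,(\alpha_i+\beta_i)\,L\Big(\frac{\alpha_i}{\alpha_i+\beta_i}\Big). \tag{14}$$
In particular, $F$ is homogeneous and $F(\pi A,\bar\pi B)=\mathbb L_L(\pi,P_*,Q_*)$.

*1 implies 2.* Every positive definite pair is a multiple of some $(\pi A,\bar\pi B)$. Take two such pairs and add their correspondingly scaled canonical measures. After normalization, the result is admissible for the sum of the pairs. The Bayes risk is superadditive in $(\pi P,\bar\pi Q)$, so statement 1 makes $F$ superadditive, and hence concave. Taking $B'=I-A'$ shows that $A'\mapsto L(A')_{11}$ is concave. Orthogonal conjugation gives statement 2.

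*2 implies 1.* We first show that $F$ is concave. We may assume $L$ smooth. Indeed, averaging $L((1-\epsilon)\eta+\epsilon s)$ against a smooth compactly supported density in $s\in(0,1)$ preserves matrix concavity and approximates $L$ uniformly.

The map $\Phi$ commutes with congruences. It is therefore enough to expand it at $(\Lambda,I)$, where $\Lambda=\operatorname{diag}(\lambda)$. For a symmetric direction $(H,G)$ put $W=H-\Lambda G$. We claim that the second-order term has entries
$$\sum_kL[\lambda_i,\lambda_k,\lambda_j]\,W_{ik}W_{jk}, \tag{15}$$
where the brackets denote divided differences.

For $L(\eta)=(\zeta-\eta)^{-1}$ we have $\Phi=S(\zeta S-A')^{-1}S$. Put $R=(\zeta I-\Lambda)^{-1}$ and $D=\zeta G-H$. The second-order term is
$$(G-RD)\,R\,(G-DR)=RWRW^TR,$$
which is (15). Cauchy's formula extends the claim to polynomials, and approximation in $C^2$ extends it to smooth $L$.

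For each $k$, the matrix $(L[\lambda_i,\lambda_k,\lambda_j])_{i,j}$ is negative semidefinite (Kraus, 1936). To check this at a vector $c$, take $G=0$ and let $H$ be supported on its $k$-th row and column, with $H_{ik}=c_i$ for $i\ne k$ and $H_{kk}=c_k/\epsilon$. Evaluate the quadratic form of (15) at the vector with $k$-th entry $\epsilon$ and all other entries one, and let $\epsilon\to0$.

It follows that (15) is negative semidefinite for every $W$. So $F$ is concave.

Now let $\operatorname{tr}YA'+\operatorname{tr}ZB'$ be a linear majorant of $F$ that touches it at $(\pi A,\bar\pi B)$. Letting all but one pair of weights in (14) tend to zero gives
$$[v]_1^2\,L(\eta)\le v^T(\eta Y+(1-\eta)Z)v\qquad(v\in\mathbb R^{d+1},\ \eta\in[0,1]).$$
Take $v=\tilde x$ and $\eta=\eta(x)$, and integrate against $M$:
$$\mathbb L_L(\pi,P,Q)\le\pi\,\mathbb E_P\tilde x^TY\tilde x+\bar\pi\,\mathbb E_Q\tilde x^TZ\tilde x.$$
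Taking $[v]_1=0$ shows that both quadratics are convex in $x$. The right side is thus at most $\pi\operatorname{tr}YA+\bar\pi\operatorname{tr}ZB=F(\pi A,\bar\pi B)$. ∎

The point-wise Bayes risks of the square, logarithmic and exponential losses are matrix concave of every order, by the standard rules in Bhatia (1997, Chap. V). One pair is therefore least favorable for all three, in every dimension.

## 6. Application: robust testing via NN errors

We return to the 0-1 loss, now with $n$ observations. Let $\mathcal P,\mathcal Q$ be either the classes of Sec. 5, or classes $\mathcal M(a),\mathcal M(b)$ with $a,b$ interior to a symmetric moment cone. In both cases we have a pair $(P_*,Q_*)$ on $k$ points, with positive masses $p_i,q_i$, and functions $\ell_i$ satisfying (6).

Let $\mathcal P^{(n)}$ consist of the laws of $(X_1,\dots,X_n)$ under which the conditional law of each $X_t$ given the past lies in $\mathcal P$. Define $\mathcal Q^{(n)}$ likewise. A test $\psi$ gives the probability of deciding for $\mathcal P$, and its worst-case error is
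$$R_n(\psi)=\pi\sup_{\mathcal P^{(n)}}\mathbb E(1-\psi)+\bar\pi\sup_{\mathcal Q^{(n)}}\mathbb E\psi.$$

The idea is to solve the problem on the $k$ atoms and interpolate. For an array $u$ indexed by $\{1,\dots,k\}^n$, put
$$(Tu)(X_1,\dots,X_n)=\sum_{i_1,\dots,i_n}u(i_1,\dots,i_n)\prod_{t=1}^n\ell_{i_t}(X_t).$$
Let $\eta_*$ be the posterior of the task $(\pi,P_*^n,Q_*^n)$, viewed as such an array. We define
$$h_*=T\eta_*,\qquad \psi_*=\frac{h_*^2}{h_*^2+(1-h_*)^2}.$$

**Theorem 6.1** (Finite-sample minimax testing). *For the above classes, every $n\ge1$ and every $\pi\in(0,1)$, the predictor $h_*$ is exactly minimax for the square loss, with worst-case risk $\mathbb L_{SQ}(\pi,P_*^n,Q_*^n)$. Moreover,*
$$\mathbb L_{0\text{-}1}(\pi,P_*^n,Q_*^n)\le\inf_\psi R_n(\psi)\le R_n(\psi_*)\le\mathbb L_{NN}(\pi,P_*^n,Q_*^n)\le2\,\mathbb L_{0\text{-}1}(\pi,P_*^n,Q_*^n).$$
*The same statements hold if the observations are required to be i.i.d.*

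*Proof.* Write $Tu=\sum_j\ell_j(X_n)\,Tu(\cdot,j)$, where $Tu(\cdot,j)$ depends only on the first $n-1$ observations. Under any law in $\mathcal P^{(n)}$, Eq. (6) bounds the conditional second moment of $Tu$ by $\sum_jp_j(Tu(\cdot,j))^2$. Induction on $n$, and the same argument for $\mathcal Q^{(n)}$, give
$$\sup_{\mathcal P^{(n)}}\mathbb E(Tu)^2\le\mathbb E_{P_*^n}u^2,\qquad \sup_{\mathcal Q^{(n)}}\mathbb E(Tu)^2\le\mathbb E_{Q_*^n}u^2. \tag{16}$$

Since $T1=1$, we have $1-h_*=T(1-\eta_*)$. Hence
$$\pi\sup_{\mathcal P^{(n)}}\mathbb E(1-h_*)^2+\bar\pi\sup_{\mathcal Q^{(n)}}\mathbb Eh_*^2\le\mathbb L_{SQ}(\pi,P_*^n,Q_*^n).$$
Clipping $h_*$ to $[0,1]$ would not increase this risk.

The denominator of $\psi_*$ is at least $1/2$. Thus $\psi_*\le2h_*^2$ and $1-\psi_*\le2(1-h_*)^2$, which proves the bound on $R_n(\psi_*)$. The lower bounds for both losses hold because $(P_*^n,Q_*^n)$ is an admissible i.i.d. pair. The last inequality follows from $\eta(1-\eta)\le\min(\eta,1-\eta)$. ∎

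The factor of two cannot be improved in general. Take $n=d=1$, $\pi=1/2$, means $\pm1$ and variance bounds $v$. The canonical pair is symmetric, so its Bayes error $e$ satisfies $\mathbb L_{NN}=2e(1-e)=v/(2+2v)$. Now let both distributions put mass $v/(1+v)$ at zero, and their remaining mass at $\pm(1+v)$ respectively. This admissible pair has Bayes error $v/(2+2v)$. The minimax error therefore equals the NN error, and its ratio to $e$ tends to two as $v\to0$.

Evaluating $h_*$ does not require summing $k^n$ terms. Let $\zeta=\frac12+\mathrm i\,\Xi$, where $\Xi$ has the hyperbolic secant law with characteristic function $\operatorname{sech}(s/2)$. Then $\rho/(1+\rho)=\frac12\mathbb E\rho^\zeta$ for all $\rho>0$. So $h_*$ is a one-dimensional integral:
$$h_*=\frac12\,\mathbb E_\zeta\Big[(\pi/\bar\pi)^\zeta\prod_{t=1}^n\sum_i(p_i/q_i)^\zeta\,\ell_i(X_t)\Big].$$

Eq. (16) also determines the second-order term in the Neyman-Pearson problem. Let $\beta_n(\epsilon)$ be the smallest worst-case error under $\mathcal Q^{(n)}$, among tests whose worst-case error under $\mathcal P^{(n)}$ is at most $\epsilon$.

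**Corollary 6.2.** *Suppose that $P_*\ne Q_*$. Let $D$ and $\sigma^2$ be the mean and variance of $\log(dP_*/dQ_*)$ under $P_*$. For fixed $\epsilon\in(0,1)$, with $z_\epsilon$ the standard normal $\epsilon$-quantile,*
$$-\log\beta_n(\epsilon)=nD+\sigma\sqrt n\,z_\epsilon+O(\log n).$$

*Proof.* The upper bound is the expansion of Strassen (1962) for the simple pair $(P_*^n,Q_*^n)$.

For the lower bound, let $s=n^{-1/2}$ and $\tau=nD+\sigma\sqrt n\,z_\epsilon-C$. Let $E$ be the event that the canonical log-likelihood ratio is at least $\tau$. By the Berry-Esseen theorem, a large constant $C$ ensures $P_*^n(E^c)\le\epsilon(1-s)^2$ for all large $n$.

Decide for $\mathcal P$ when $T\mathbf 1_E>s$. By (16) and Markov's inequality, the two errors are at most $P_*^n(E^c)/(1-s)^2\le\epsilon$ and $Q_*^n(E)/s^2\le ne^{-\tau}$. ∎

## 7. Conclusions

Replacing the 0-1 loss by the square loss enlarges the family of moment classes with least favorable pairs. For continuous features on a compact space, with optimality required over all priors and all costs in their span, the family grows from the simplicial cones to exactly the symmetric cones. For means and positive definite covariances, the NN errors of one pair on at most $d+1$ points determine the tight lower bound on every $f$-divergence. The same pair determines the minimax error within a factor of two at every sample size. The necessity parts of our classification use non-constant costs, and we leave open the classification for the constant cost alone.
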